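# THE PRICE OF ASYMPTOTIC NORMALITY FOR THE CONDITIONAL QUANTILE UNDER RIGHT CENSORSHIP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a conditional quantile at a fixed point when the censoring is independent of the lifetime and of a real covariate, taken jointly. The conditional distribution function is Lipschitz in both arguments, and its density is bounded below near the quantile but need not be continuous. We show that no estimator both attains the optimal rate $n^{-1/3}$ and is asymptotically normal under every such law, whatever deterministic centering and scaling are used. If the law of the estimator must always lie within $\varepsilon$ of some normal law, where $n^{-1/13}\le\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, the minimax rate is exactly $(\log(1/\varepsilon)/n)^{1/3}/\log\log(1/\varepsilon)$.

*Mathematics Subject Classification:* 62G20, 62C20, 62N02.

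*Keywords and phrases:* Berry-Esseen bound, censored data, conditional quantile, Kaplan-Meier estimator, minimax rate.

## 1. Introduction

A predictor based on the conditional median is usually supported by two theorems: a rate of convergence, and an asymptotic normality result from which confidence intervals are drawn. For complete data, Samanta [20] proved the normality of a kernel quantile, and Chaudhuri [5] obtained the optimal nonparametric rate together with a Bahadur representation. Reiss [19] gave a Berry-Esseen bound for sample quantiles. Fernandes et al. [7] and He et al. [10] studied the normal approximation of smoothed regression quantiles. These results use a density which is at least continuous at the quantile. Without such regularity the usual estimators may have other limit laws (Smirnov [21], Knight [12]).

For censored data, Dabrowska [6] obtained a Bahadur representation, and Ould-Saïd [15] a uniform rate for a kernel quantile with Kaplan-Meier weights. Ould-Saïd and Sadki [16] smoothed the latter estimator in the time direction in order to prove its asymptotic normality. Their quantitative assumptions on the conditional law near the quantile are only a Lipschitz condition and a lower bound on the density. This raises a question: under such assumptions, how much accuracy must be given up to make an estimator normal?

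The closest impossibility results known to us are those of Pfanzagl [17], on locally uniform limit laws, and of Hirano and Porter [11], on unbiased or regular estimation of nondifferentiable functionals. They concern estimators centered at the true value. Here the centering and scaling are free and may depend on the unknown law, so only the shape of the distribution is constrained. That constraint costs nothing for a bounded conditional mean with nondegenerate noise, by the Berry-Esseen theorem. We show that it has a cost for the quantile, and we find the exact order of this cost.

Let $(X_i,T_i,C_i)$, $1\le i\le n$, be independent copies of $(X,T,C)$, with law $P$. The covariate $X$ is real, the lifetime $T$ and the censoring time $C$ are nonnegative, and $C$ has distribution function (df) $G=1-\overline G$. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbb I_{\{T_i\le C_i\}}$. Write $F(t|x)$ for the conditional df of $T$. For a fixed $p\in(0,1)$, the parameter is
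$$\xi=\xi_p(0)=\inf\{t:F(t|0)\ge p\}.$$
An estimator $\hat\xi$ is a real measurable function of the observations and, possibly, of an independent random variable. Its distance from normality is
$$D(\hat\xi,P)=\inf_{\mu\in\mathbb R,\ \sigma>0}\ \sup_z\Big|P(\hat\xi\le z)-\Phi\Big(\frac{z-\mu}{\sigma}\Big)\Big|,$$
where $\Phi$ is the standard normal df, with density $\varphi$. Thus $D(\hat\xi_n,P)\to0$ if and only if $(\hat\xi_n-\mu_n)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ for some deterministic $\mu_n$ and $\sigma_n$.

Section 2 defines the estimators. Section 3 lists the assumptions and states the results, and Section 4 draws some consequences. All proofs are in Section 5.

## 2. Definition of the Estimators

Let $G_n$ be the Kaplan-Meier estimator of $G$, and put $\omega_i=\delta_i/\overline G_n(Y_i-)$. Given a kernel $K$, a df $H$ and a bandwidth $h$, the estimator of [16] is
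$$F_n(t)=\frac{\sum_i\omega_iK(X_i/h)H((t-Y_i)/h)}{\sum_iK(X_i/h)},\qquad \xi_{p,n}=\inf\{t:F_n(t)\ge p\}\wedge2. \tag{1}$$
The truncation at 2 only keeps it finite, since $\xi$ will lie inside $[1,2]$.

We now define a second estimator, designed for a tolerance $\varepsilon$. Put
$$L=\log(1/\varepsilon),\qquad r_n(\varepsilon)=\frac{(L/n)^{1/3}}{\log L},\qquad \rho=3\sqrt L.$$
Let $J$ be the largest integer with $2^J\le c_*\log L$, where the constant $c_*\le1$ is fixed in Lemma 4. Put $r=2^{-J}(L/n)^{1/3}$, which is of order $r_n(\varepsilon)$.

For $0\le j\le J$, let $A_j=\{x:2^{j-1}r<|x|\le2^jr\}$, let $n_j$ be the number of $X_i$ in $A_j$, and set
$$\hat F_j(t)=\frac1{n_j}\sum_{X_i\in A_j}\omega_i\mathbb I_{\{Y_i\le t\}},\qquad \hat Q(u)=\inf\{t\ge1:\hat F_0(t)\ge u\}\wedge2,\qquad\tilde\xi=\hat Q(p).$$
Let $\hat v_j$ be the empirical variance of the $\omega_i\mathbb I_{\{Y_i\le\tilde\xi\}}$ with $X_i\in A_j$. Let $\Lambda$ be the probability density proportional to $(\sin(v/4)/v)^4$. Define
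$$\hat\sigma_j^2=\frac{\hat v_j}{n_jr^2},\qquad \hat d_j=\frac1{2r^{3/2}}\int_{\tilde\xi-\sqrt r}^{\tilde\xi+\sqrt r}(\hat F_j-\hat F_{j-1})(t)\,dt\quad(j\ge1),\qquad \hat q(u)=\frac1r\int\hat Q(p+rv)\Lambda(u-v)\,dv. \tag{2}$$
The function $\hat q$ is entire.

Put $\exp_k(z)=\sum_{i=0}^kz^i/i!$ and $k_j=\lceil11M\rceil2^j$, where $M$ is the constant of Section 3. For an entire function $f$ and $\zeta=(\zeta_0,\dots,\zeta_J)\in\mathbb C^{J+1}$, let
$$\mathcal M[f,d,\sigma](\zeta)=\Big[\prod_{j=1}^J\exp_{k_j}(z_j\partial)f\Big](u),\qquad z_j=d_j+\sigma_j\zeta_j-\sigma_{j-1}\zeta_{j-1},\quad u=-\sum_{j=1}^Jd_j-\sigma_J\zeta_J, \tag{3}$$
where $\partial$ denotes differentiation. Set $\hat m=\mathcal M[\hat q,\hat d,\hat\sigma]$.

Finally, let $W$ be a standard normal vector in $\mathbb R^{J+1}$. For a continuous complex function $g$, put
$$\kappa_g(y)=\operatorname{Re}\,\mathbb E_W\big[\mathbb I_{\{|W|\le\rho\}}\varphi(y-g(iW))\big],$$
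and let $\Pi_g$ be the probability density proportional to $\max(\kappa_g,0)$. The estimator is
$$\xi^\varepsilon_{p,n}=rS,\qquad S\text{ drawn from }\Pi_{\hat m}. \tag{4}$$
An estimator is set to zero whenever its definition involves a vanishing denominator.

**Remark 1.** Without the truncation of the exponentials, (3) would equal $f(-\sigma_0\zeta_0)$. The truncation uses the wider windows, which are less noisy, to limit the growth of this function in the complex domain. The imaginary noise $iW$ then cancels the sampling noise, a device used by Stefanski [22] for unbiased estimation. The idea of changing the law of a statistic through the positive part of a signed kernel is taken from Lou, Bresler and Pananjady [14], who use it for reductions between parametric models, including nonlinear transformations of a normal mean.

## 3. Assumptions and Main Results

Let $\Omega=[-1,1]$, $\mathcal C=[1,2]$ and $p_*=\min(p,1-p)$. Fix $0<\gamma\le p_*/4$ and $M\ge1$.

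**A1.** $C$ is independent of $(T,X)$, $G$ is continuous, $\overline G(2)\ge\gamma$ and $P(T>2)\ge\gamma$.

**A2.** $X$ has a density $\ell$, and $\gamma\le\ell\le M$ on $\Omega$.

**A3.** For all $x,x'\in\Omega$:

(i) $|F(t|x)-F(t'|x')|\le M(|x-x'|+|t-t'|)$ for all $t,t'$;

(ii) $F(t'|x)-F(t|x)\ge\gamma(t'-t)$ for $t\le t'$ in $\mathcal C$;

(iii) $F(1|0)\le p-\gamma$ and $F(2|0)\ge p+\gamma$.

**A4.** $K$ is a bounded probability density and $H'$ is a Lipschitz probability density, both supported in $[-1,1]$. Moreover $h\to0$ and $nh\to\infty$.

Let $\mathcal P$ be the set of laws satisfying A1-A3.

**Comments on the assumptions.** *The independence in* A1 *is condition* (5) *of* [16]. *Assumptions* A3(i) *and* (ii) *are the conditions* A3(i) *and* (iii) *of that paper, except that we do not require the derivative of $F(\cdot|x)$ to exist at every point; see Remark* 2. *Assumption* A3(iii) *keeps $\xi$ inside $\mathcal C$. Assumption* A4 *is used only for the estimator* (1).

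The first result describes what the smoothing in (1) achieves.

**Proposition 1.** *Assume* A4. *If $nh^3\to\infty$, then $\sup_{P\in\mathcal P}D(\xi_{p,n},P)\to0$, and $\xi_{p,n}-\xi=O_P(h)$ uniformly over $\mathcal P$. If $\liminf nh^3<\infty$, then $D(\xi_{p,n},P)\not\to0$ for some $P\in\mathcal P$.*

The bandwidth $h\asymp n^{-1/3}$, which gives the optimal rate, therefore just fails to give normality. No other method avoids this.

**Theorem 1.** *There is no sequence of estimators such that, for every $P\in\mathcal P$,*
$$\hat\xi_n-\xi=O_P(n^{-1/3})\qquad\text{and}\qquad D(\hat\xi_n,P)\to0.$$
*The same holds along any subsequence of sample sizes.*

Neither property is required to be uniform in $P$. The next theorem measures the loss.

**Theorem 2.** *There are positive constants $c,B,\varepsilon_0,n_0$, depending only on $p,\gamma,M$, with the following properties.*

(a) *Let $e^{-cn}\le\varepsilon\le\varepsilon_0$. If $D(\hat\xi,P)\le\varepsilon$ for all $P\in\mathcal P$, then for some $P\in\mathcal P$,*
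$$P\big(|\hat\xi-\xi|>c\,r_n(\varepsilon)\big)>1/4.$$

(b) *Let $n\ge n_0$ and $n^{-1/13}\le\varepsilon\le\varepsilon_0$. For every $P\in\mathcal P$, the law of $\xi_{p,n}^\varepsilon$ is within total variation distance $\varepsilon$ of $\mathcal N(\mu,r^2)$, for a number $\mu=\mu(P,n,\varepsilon)$ such that*
$$|\mu-\xi|+r\le B\,r_n(\varepsilon).$$

**Remark 2.** Theorems 1 and 2(a) hold for each fixed and known $G$ allowed by A1, including the case of no censoring. Theorem 1 uses densities which may be discontinuous. Theorem 2(a) remains true if $\mathcal P$ is restricted to laws for which every $F(\cdot|x)$ is infinitely differentiable.

**Remark 3.** The centering in Proposition 1 is a smoothed quantile, which may differ from $\xi$ by a multiple of $h$. Theorem 2 of [16] centers at $\xi$, with a rate faster than $n^{-1/3}$. One of its assumptions, $\inf_{\mathbb R}H'>0$, is met by no df, and such a conclusion needs more smoothness than A3 provides.

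**Remark 4.** The estimator (4) serves to identify the rate and is not proposed for practical use. It depends on $\gamma$ and $M$, and the exponent $1/13$ has not been optimized. Its randomization is inessential. The ranks of the $X_i$ form a uniform permutation independent of the unordered sample, and drawing $S$ from them by inversion adds at most $1/n!$ to $D$.

## 4. Applications

### 4.1. Rates compatible with normality

**Corollary 1.** *Let $a_n>0$. There is an estimator which is asymptotically normal and has error $O_P(a_n)$ under every $P\in\mathcal P$ if and only if $n^{1/3}a_n\to\infty$.*

Necessity is Theorem 1. Sufficiency follows from Proposition 1 with $h=\min(a_n,n^{-1/4})$. So the smooth estimator of [16] reaches every rate that is compatible with normality.

### 4.2. Confidence intervals

The accuracy of a normal confidence interval is commonly derived from a Berry-Esseen bound. Taking $\varepsilon=n^{-a}$ in Theorem 2 gives the cost of such a bound.

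**Corollary 2.** *Fix $a>0$. Estimators with $\sup_{\mathcal P}D(\hat\xi_n,P)\le n^{-a}$ cannot converge uniformly over $\mathcal P$ at a rate faster than*
$$\frac{1}{\log\log n}\Big(\frac{\log n}{n}\Big)^{1/3}.$$
*This rate is attained when $a\le1/13$.*

By Slutsky's theorem, Theorem 1 also covers studentized estimators whose standard error is equivalent in probability to a deterministic sequence. Our results say nothing against intervals obtained by inverting a test.

### 4.3. The ordinary quantile

**Corollary 3.** *Suppose there is no covariate and no censoring, and the df of $T$ ranges over those satisfying* A3. *Then Theorem* 1 *holds with $n^{-1/2}$ in place of $n^{-1/3}$. Theorem* 2 *holds, for a suitable estimator, with $r_n(\varepsilon)=(L/n)^{1/2}/\log L$.*

## 5. Auxiliary Results and Proofs

Below, $c$ and $B$ are positive constants which may change from line to line. We take $\varepsilon_0$ small enough that $L$ is as large as needed.

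The inequality of Bitouzé et al. [2] states that, for an absolute constant $B$,
$$P\Big(\sqrt n\,\sup_tP(T>t)\,|G_n(t)-G(t)|>\lambda\Big)\le2.5\,e^{-2\lambda^2+B\lambda}. \tag{5}$$
By A1, replacing $G_n$ by $G$ thus changes the weights $\omega_i$ with $Y_i\le2$ by $O_P(n^{-1/2})$. Outside an event of probability $O(1/n)$, it changes them by $O(\sqrt{\log n/n})$. Both bounds are uniform in $i$ and $P$. Also, $\mathbb E[\delta a(Y)/\overline G(Y)\mid X,T]=a(T)$ for bounded $a$ vanishing beyond 2.

**Proof of Proposition 1.** Put
$$F_h(t)=\frac{\mathbb E[K(X/h)H((t-T)/h)]}{\mathbb EK(X/h)},$$
and let $F_h(\xi_h)=p$. By A3, $|\xi_h-\xi|\le Bh$. Near $\xi$, the derivative $F_h'$ lies in $[\gamma,M]$ and has Lipschitz constant $O(1/h)$.

Take any sequence of laws in $\mathcal P$ and any $t_n$ with $t_n-\xi\to0$. By (5), up to $O_P(n^{-1/2})$, the difference $F_n(t_n)-F_h(t_n)$ equals
$$\sum_iK(X_i/h)\Big[\frac{\delta_i}{\overline G(Y_i)}H\Big(\frac{t_n-Y_i}h\Big)-F_h(t_n)\Big]\Big/\sum_iK(X_i/h).$$
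The summands of the numerator are bounded and centered. Their variance is of exact order $h$ and, by A3(i), is asymptotically the same as for $t_n=\xi$. The denominator is equivalent in probability to its mean. Since $F_n$ is continuous and nondecreasing, Lyapunov's theorem gives
$$P(\xi_{p,n}\le t_n)=P(F_n(t_n)\ge p)=\Phi\big((F_h(t_n)-p)/s_n\big)+o(1), \tag{6}$$
where $s_n\asymp(nh)^{-1/2}$ does not depend on $t_n$. For $t_n=\xi_h+zs_n/F_h'(\xi_h)$, the argument of $\Phi$ is $z+O(s_n/h)$. This proves the first assertion.

For the second, take $P\in\mathcal P$ with $T$ independent of $X$, and with density $p_*/2$ just to the left of $\xi$ and $3p_*/2$ just to the right. Such a law is constructed before Lemma 2. Along a subsequence, $h/s_n\to a<\infty$. By (6), $(\xi_{p,n}-\xi)/s_n$ then has the limiting df
$$u\mapsto\Phi\Big(p_*\int\big(u-av+\tfrac12|u-av|\big)\,dH(v)\Big).$$
The argument of $\Phi$ has different slopes at $\pm\infty$, so this limit is nondegenerate and not normal. The convergence of types theorem completes the proof. ∎

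The first lemma shows that a statistic which is nearly normal throughout a regular model cannot follow a corner. It is a quantitative relative of the fact that only linear transformations preserve normality (Ghosh [8]). Its last step is Bernstein's theorem [1]: polynomials of degree $k\ge1$ cannot approximate $|\theta|$ on $[-1,1]$ with uniform error below $c/k$. That theorem was used in a different way for minimax bounds by Lepski et al. [13] and Cai and Low [4].

**Lemma 1.** *There are absolute constants $c_0,c_1>0$ such that the following holds for large $L$. Let $S$ be a real random variable under laws $P_\theta$, $\theta\in[-1,1]$. Suppose that for each real $t$, $\chi_t(\theta)=\mathbb E_\theta e^{itS}$ extends to an entire function with $|\chi_t(\theta)|\le e^{c_0L}$ for $|\theta|\le8$. If*
$$D(S,P_\theta)\le e^{-L}\quad\text{and}\quad P_\theta\big(|S-(2\theta-|\theta|)|\le\eta\big)\ge3/4\qquad\text{for all }\theta\in[-1,1],$$
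*then $\eta\ge c_1/\log L$.*

**Proof.** We may assume $\eta\le1$. For each $\theta$, choose $\mathcal N(\mu_\theta,\sigma_\theta^2)$ within Kolmogorov distance $2e^{-L}$ of the law of $S$. It gives mass at least $2/3$ to the interval in the statement. Hence
$$|\mu_\theta-(2\theta-|\theta|)|\le\eta,\qquad|\mu_\theta|\le4,\qquad\sigma_\theta\le2.$$
Outside $[-4-4\sqrt L,4+4\sqrt L]$ both laws have mass $O(e^{-L})$. Integrating by parts on this interval gives
$$\big|\chi_t(\theta)-e^{it\mu_\theta-t^2\sigma_\theta^2/2}\big|\le B\sqrt Le^{-L},\qquad|t|\le1,\ \theta\in[-1,1]. \tag{7}$$

Put $\psi_t=\chi_t\chi_{-t}$. For $0<t\le1/2$, consider the entire functions $\psi_{2t}-\psi_t^4$ and $\chi_{2t}-\chi_t^2\psi_t$. Both expressions vanish for a normal characteristic function. By (7), their moduli are at most $e^{-L/2}$ on $[-1,1]$. On $|\theta|\le8$ they are at most $2e^{8c_0L}$.

The harmonic measure of $[-1,1]$ in the slit disc $\{|\theta|<8\}\setminus[-1,1]$ is at least an absolute constant $\beta\in(0,1)$ on $|\theta|\le4$. By the two-constants theorem [18], both moduli are at most $2e^{8c_0L-\beta L/2}$ there. With $c_0=\beta/64$ and $\tau=e^{-\beta L/4}$, we obtain
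$$|\psi_{2t}-\psi_t^4|\le\tau,\qquad|\chi_{2t}-\chi_t^2\psi_t|\le\tau,\qquad|\theta|\le4. \tag{8}$$

Let $a_j=\max(1,\sup_{|\theta|\le4}|\psi_{2^{-j}}|)$. The first inequality of (8) gives $a_{j+1}^4\le a_je^\tau$, hence
$$\log a_j\le2c_0L4^{-j}+\tau.$$
Put $j_0=\lceil\log_2L\rceil$. Uniformly in $j\ge j_0$, as $L\to\infty$, we have $\operatorname{Re}(\psi_{2^{-j}}-1)\le o(1)$ on $|\theta|\le4$. By (7), we also have $\psi_{2^{-j}}(0)-1=o(1)$. The Borel-Carathéodory inequality
$$\sup_{|\theta|\le2}|f|\le2\sup_{|\theta|\le4}\operatorname{Re}f+3|f(0)|$$
then shows that $|\psi_{2^{-j}}|\ge1/2$ on $|\theta|\le2$.

Let $b_j=\max(1,\sup_{|\theta|\le2}|\chi_{2^{-j}}|)$. For $j\ge j_0$, the second inequality of (8) now gives $b_{j+1}^2\le4b_j$, that is, $(b_{j+1}/4)^2\le b_j/4$. Since $b_{j_0}\le e^{c_0L}$, we get $b_{2j_0}\le4e^{c_0}\le5$.

Take $t=2^{-2j_0}\in[L^{-2}/4,L^{-2}]$. The entire function $(\chi_t-1)/(it)$ is bounded by $24L^2$ on $|\theta|\le2$. By (7), it is within $BL^{-2}$ of $\mu_\theta$ on $[-1,1]$. By Cauchy's inequalities, its Taylor polynomial of degree $k=\lceil4\log_2L\rceil$ is within $24L^{-2}$ of it on $[-1,1]$. The real part of this polynomial therefore approximates $2\theta-|\theta|$ within $\eta+BL^{-2}$. Bernstein's theorem gives $\eta+BL^{-2}\ge c/k$, which proves the lemma. ∎

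We next construct a submodel. Fix $G$. Let $\mathcal S$ be the set of pairs $(w,g)$ such that:

- $w$ is a probability density on $[1,2]$ with $1/2\le w\le3/2$;
- $g$ is 1-Lipschitz on $\Omega$ with $|g|\le p_*/4$.

With the distance $\|w-w'\|_1+\|g-g'\|_\infty$, the space $\mathcal S$ is complete.

To each pair we attach the following law. The covariate is uniform on $\Omega$. Given $X=x$, the density of $T$ is
$$p-\tfrac{p_*}2+g(x)\ \text{ on }[0,1),\qquad p_*w\ \text{ on }[1,2],\qquad1-p-\tfrac{p_*}2-g(x)\ \text{ on }(2,3].$$
This law belongs to $\mathcal P$, and its quantile solves
$$\int_1^\xi w=\frac12-\frac{g(0)}{p_*}. \tag{9}$$
Both $\xi$ and the law, in total variation, depend continuously on $(w,g)$.

Call a pair *angular* if $g$ is constant near 0, $|g(0)|<p_*/4$, and, for some $s>0$, $w=1/2$ on $(\xi-s,\xi)$ and $w=3/2$ on $(\xi,\xi+s)$.

Angular pairs are dense in $\mathcal S$. Indeed, for small $a>0$, first replace $g(x)$ by $(1-a)g(\operatorname{sign}(x)(|x|-a)_+)$ and $w$ by $(1-a)w+a$. Then impose the two values of $w$ around the resulting quantile, with $s$ much smaller than $a$. Restore the mass on each side of the quantile by adding a constant of order $s$ on the rest of that side.

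**Lemma 2.** *There is $c_2>0$, depending only on $p$, with the following property. Let $V$ be a neighborhood in $\mathcal S$ of an angular pair. If $\varepsilon\le\varepsilon_0$ and $L/n$ is small enough, depending on $V$, then no estimator satisfies*
$$D(\hat\xi,P)\le\varepsilon\quad\text{and}\quad P\big(|\hat\xi-\xi|\le c_2r_n(\varepsilon)\big)\ge3/4\qquad\text{for all }P\in V. \tag{10}$$

**Proof.** Let $(w,g)$ be the angular pair, with quantile $\xi_0$. Put $h=(c_0p_*L/(86n))^{1/3}$. For $|\theta|\le1$, let $P_\theta$ correspond to $w$ and $g(x)-\theta(h-|x|)_+$. For small $h$ these laws lie in $V$, and by (9) their quantiles are
$$\xi_0+\frac{2h}{3p_*}(2\theta-|\theta|).$$

Let $a_-$ and $a_+$ be the conditional masses of $[0,1)$ and $(2,3]$ at $x=0$ under $P_0$. Both are at least $p_*/4$. For one triple $(X,T,C)$ we have $dP_\theta/dP_0=1+\theta U$, where
$$U=(h-|X|)_+\Big(\frac{\mathbb I_{\{T>2\}}}{a_+}-\frac{\mathbb I_{\{T<1\}}}{a_-}\Big),\qquad\mathbb E_0U=0,\qquad\mathbb E_0U^2\le\frac{8h^3}{3p_*}.$$

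Put $S=3p_*(\hat\xi-\xi_0)/(2h)$. Then $\chi_t(\theta)=\mathbb E_0[e^{itS}\prod_i(1+\theta U_i)]$ is a polynomial in $\theta$. For complex $|\theta|\le8$, the Cauchy-Schwarz inequality gives
$$|\chi_t(\theta)|\le(1+64\,\mathbb E_0U^2)^{n/2}\le e^{86nh^3/p_*}=e^{c_0L}.$$
If (10) held, Lemma 1 would give $3p_*c_2r_n(\varepsilon)/(2h)\ge c_1/\log L$. This is false when $c_2$ is small enough. ∎

**Proof of Theorem 1.** Suppose that both properties hold for all $P\in\mathcal S$, with $n$ running through a fixed infinite set. For integers $A\ge1$, the sets
$$\{P\in\mathcal S:P(|\hat\xi_n-\xi|\le An^{-1/3})\ge3/4\text{ for all }n\ge A\}$$
are closed and cover $\mathcal S$. By Baire's theorem, one of them contains a nonempty open set $V_1$. For this $A$, fix $\varepsilon\le\varepsilon_0$ so small that $c_2L^{1/3}/\log L\ge A$.

For each $n$, the map $P\mapsto D(\hat\xi_n,P)$ is continuous on $\mathcal S$. So the sets $\{P:D(\hat\xi_n,P)\le\varepsilon\text{ for all }n\ge k\}$ are closed, and they cover $V_1$. By Baire's theorem again, one of them contains a nonempty open set $V\subset V_1$. Then (10) holds on $V$ for all large $n$. Since $V$ contains an angular pair, this contradicts Lemma 2. ∎

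**Proof of Theorem 2(a).** Apply Lemma 2 to one fixed angular pair with $g=0$, taking $V=\{\|g\|_\infty<p_*/8\}$.

For the last claim of Remark 2, add to $T$ an independent variable with a smooth density supported in $[0,a]$. For small $a$ this maps $V$ into $\mathcal P$. As $a\to0$, the law converges in total variation and the quantile converges. Both conditions in (10) pass to the limit, so they cannot hold for all the smooth laws either. ∎

We turn to the upper bound. The next lemma shows that the correction in (4) removes Gaussian noise with an exponentially small error.

**Lemma 3.** *Let $L$ be large and $k=J+1\le\log L$. Let $m$ be entire on $\mathbb C^k$ and real on $\mathbb R^k$, and suppose that $|m(\zeta)-a|\le L^{1/10}$ for $|\zeta|\le4\rho$ and some constant $a$. Let $Z$ be standard normal in $\mathbb R^k$, let $g$ be a random continuous function, and for $0<\alpha\le1$ let*
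$$\mathcal E=\Big\{|Z|\le\rho,\ \sup_{w\in\mathbb R^k,\ |w|\le\rho}|g(iw)-m(Z+iw)|\le\alpha\Big\}.$$
*If $S$ is drawn from $\Pi_g$, then its law is within total variation distance $B(\alpha+e^{-2L}+P(\mathcal E^c))$ of $\mathcal N(m(0),1)$.*

**Proof.** Fix a real $z$ with $|z|\le\rho$. Put $\Delta(\zeta)=m(z+\zeta)-m(z)$ and
$$\kappa_z(y)=\mathbb E\big[\mathbb I_{\{|W|\le\rho\}}\varphi(y-m(z+iW))\big],$$
which is real by the symmetry of $W$. Cauchy's inequalities give
$$|\Delta(\zeta)|\le BL^{-2/5}|\zeta|,\qquad|\Delta(\zeta)-\nabla m(z)\cdot\zeta|\le BL^{-9/10}|\zeta|^2,\qquad|\zeta|\le2\rho. \tag{11}$$
For complex $s$ we have
$$|\varphi(y-s)|=\varphi(y-\operatorname{Re}s)\,e^{(\operatorname{Im}s)^2/2},\qquad\int\varphi(y-s)\,dy=1. \tag{12}$$
By (11), $(\operatorname{Im}m(z+iW))^2\le BL^{-4/5}|W|^2$ when $|W|\le\rho$. Since $k\le\log L$, we also have $\mathbb E\exp(BL^{-4/5}|W|^2)\le2$.

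*Step 1: the mean of $\kappa_Z$.* Take $W$ independent of $Z$. The law of $\zeta=Z+iW$ is invariant under multiplication by complex numbers of modulus one. The mean value property gives
$$\mathbb E\big[\mathbb I_{\{|\zeta|\le\rho\}}\varphi(y-m(\zeta))\big]=P(|\zeta|\le\rho)\,\varphi(y-m(0)).$$
Moreover,
$$\mathbb E\big[\mathbb I_{\{|\zeta|>\rho\}}e^{|\zeta|^2/8}\big]\le e^{-\rho^2/4}\,\mathbb Ee^{3|\zeta|^2/8}=4^ke^{-9L/4}\le e^{-2L}. \tag{13}$$
By (12), the function $\mathbb E[\mathbb I_{\{|Z|\le\rho\}}\kappa_Z]$ is therefore within $2e^{-2L}$ of $\varphi(\cdot-m(0))$ in the norm $\|\cdot\|_1$.

*Step 2: $\kappa_z$ is nearly a density.* Its integral is $P(|W|\le\rho)\ge1-e^{-2L}$. Write $\lambda=y-m(z)$. By (11) and (12), the integral of $|\kappa_z|$ over $|\lambda|>2\rho$ is at most $Be^{-\rho^2/2}$. We show that $\kappa_z(y)>0$ for $|\lambda|\le2\rho$.

Put $b=\lambda\nabla m(z)\in\mathbb R^k$ and write $\lambda\Delta(\zeta)-\Delta(\zeta)^2/2=b\cdot\zeta+R(\zeta)$. By (11), $|b|\le BL^{1/10}$ and $|R(\zeta)|\le BL^{-2/5}|\zeta|^2$ for $|\zeta|\le2\rho$. We have
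$$\frac{\kappa_z(y)}{\varphi(\lambda)}=(2\pi)^{-k/2}\int_{|w|\le\rho}e^{-|w|^2/2+ib\cdot w+R(iw)}\,dw.$$
Translate each chord of the ball parallel to $b$ by $ib$. By Cauchy's theorem, the right side equals
$$e^{-|b|^2/2}\Big\{\mathbb E\big[\mathbb I_{\{|W|\le\rho\}}e^{R(iW-b)}\big]+\Gamma\Big\},$$
where $\Gamma$ collects the integrals along the segments at the ends of the chords. These satisfy
$$|\Gamma|\le2|b|(2\rho)^{k-1}\exp\big(-\rho^2/2+|b|^2/2+BL^{3/5}\big)=o(1).$$
Since $|R(iW-b)|\le BL^{-2/5}|W|^2+BL^{-1/5}$, the expectation is $1+o(1)$. Both estimates are uniform in $z$ and $\lambda$ as $L\to\infty$, so $\kappa_z(y)>0$. Hence $\kappa_z$ is within $Be^{-2L}$ of a probability density in $\|\cdot\|_1$.

*Step 3: stability.* For $|s-s'|\le1$, differentiation and (12) give
$$\|\varphi(\cdot-s)-\varphi(\cdot-s')\|_1\le B|s-s'|e^{(\operatorname{Im}s)^2}.$$
So $\|\kappa_g-\kappa_Z\|_1\le B\alpha$ on $\mathcal E$. If a function is within $\eta<1$ of a probability density in $\|\cdot\|_1$, its normalized positive part is within $2\eta$ of that density. Thus $\|\Pi_g-\kappa_Z\|_1\le B(\alpha+e^{-2L})$ on $\mathcal E$. We take expectations and use Step 1, together with $\|\kappa_z\|_1\le2$. ∎

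From now on $n^{-1/13}\le\varepsilon\le\varepsilon_0$ and $n$ is large. Then $J\ge1$, $nr^3=L8^{-J}\ge1$ and $r=n^{-1/3+o(1)}$.

Let $F_j(t)=P(T\le t\mid X\in A_j)$, so that $|F_j(t)-F(t|0)|\le M2^jr$. Let
$$v_j=\operatorname{Var}\big(\delta\mathbb I_{\{Y\le\xi\}}/\overline G(Y)\mid X\in A_j\big),$$
so that $c\le F_j(\xi)(1-F_j(\xi))\le v_j\le1/\gamma$. Define $Q,\sigma_j,d_j,q$ as in Section 2, with $F_j,\xi,v_j$ in place of $\hat F_j,\tilde\xi,\hat v_j$. Put $m=\mathcal M[q,d,\sigma]$.

Let $\mathcal A$ be the $\sigma$-field recording which set $A_j$, if any, contains each $X_i$. The function $m$ is $\mathcal A$-measurable, and $m(0)$ is deterministic. By Chernoff's inequality, with probability $1-O(1/n)$,
$$n_j\ge\gamma n2^jr/2\qquad\text{for all }j\le J. \tag{14}$$

**Lemma 4.** *We have $|rm(0)-\xi|\le Br$. If $c_*$ is small enough and* (14) *holds, then $|m(\zeta)-q(0)|\le L^{1/10}$ for $|\zeta|\le4\rho$.*

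**Proof.** The function $Q$ is bounded and $1/\gamma$-Lipschitz, and $|Q(p)-\xi|\le Mr/\gamma$. Hence $|rq(0)-\xi|\le Br$ and $\|q'\|\le1/\gamma$, where $\|\cdot\|$ is the supremum norm on $\mathbb R$. Since
$$|\Lambda(u)|\le Be^{|\operatorname{Im}u|}(1+|u|)^{-4}, \tag{15}$$
$q$ is of exponential type at most one and bounded on $\mathbb R$. Every such function $f$ satisfies $\|f'\|\le\|f\|$ and $|f(u)|\le\|f\|e^{|\operatorname{Im}u|}$ (see Boas [3]). Therefore
$$|q^{(i)}(u)|\le\gamma^{-1}e^{|\operatorname{Im}u|},\qquad i\ge1. \tag{16}$$

We have $|d_j|\le2M2^j$. By Taylor's formula, $\exp_{k_j}(d_j\partial)$ is the translation by $d_j$ plus an operator $R_j$ which, on functions of the above kind, satisfies
$$\|R_jf\|\le\frac{|d_j|^{k_j+1}}{(k_j+1)!}\|f'\|\le2^{-k_j}\|f'\|\le2^{-k_j}\|f\|.$$
Expand the product in (3) at $\zeta=0$. The term made only of translations is $q(0)$. The other terms sum in modulus to at most $\gamma^{-1}(\prod_j(1+2^{-k_j})-1)\le2/\gamma$. This proves the first assertion.

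Under (14), $\sigma_j\rho\le B2^{(3J-j)/2}$. So, for $|\zeta|\le4\rho$,
$$|u|\le B2^J,\qquad|z_j|\le Bk_j2^{3(J-j)/2}.$$
Using $\exp_k(ks)\le(es)^k$ for $s\ge1$, we get
$$\log\prod_j\exp_{k_j}(|z_j|+1)\le B\sum_{j=1}^J2^j(1+J-j)\le B2^J. \tag{17}$$
With (16), this gives $|m(\zeta)-q(0)|\le\exp(B_*2^J)\le L^{B_*c_*}$, where $B_*\ge1$ does not depend on $c_*$. We choose $c_*=1/(10B_*)$. ∎

We write $\widetilde O(a)$ for a quantity bounded by $n^{o(1)}a$, uniformly in $P$, $\varepsilon$ and $j$.

**Lemma 5.** *On an extension of the probability space there is a standard normal vector $Z\in\mathbb R^{J+1}$, independent of $\mathcal A$, such that the following holds outside an event of probability $\widetilde O(r^{3/4})$: if $|Z|\le\rho$, then*
$$\sup_{w\in\mathbb R^{J+1},\ |w|\le\rho}|\hat m(iw)-m(Z+iw)|=\widetilde O(r^{1/4}).$$

**Proof.** Let $\widetilde F_j$ be $\hat F_j$ computed with $G$ in place of $G_n$, and put $e_j=(\widetilde F_j(\xi)-F_j(\xi))/r$. We work under (14), which gives $n_j^{-1/2}\le Br$ and $\sigma_j\le B$. Given $\mathcal A$, the $e_j$ are independent and centered, with variances $\sigma_j^2$.

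The mean central limit theorem bounds the Wasserstein distance $W_1$ between $\mathcal N(0,1)$ and a normalized sum of $N$ iid standardized variables by their third absolute moment divided by $\sqrt N$ (Goldstein [9]). We can thus couple each $e_j$ separately with a standard normal $Z_j$ so that $\mathbb E(|e_j-\sigma_jZ_j|\mid\mathcal A)\le Br$. When (14) fails, we draw $Z$ independently. By Markov's inequality, outside probability $\widetilde O(r^{3/4})$,
$$|e_j-\sigma_jZ_j|\le r^{1/4}\qquad\text{for all }j. \tag{18}$$

For $t\le2$, the summands of $\widetilde F_j(t)$ are bounded by $1/\gamma$. Their increments between $\xi$ and $t$ have variance at most $B|t-\xi|$. Apply Bernstein's exponential inequality on a grid of mesh $1/n$, extend between grid points by monotonicity and A3(i), and use (5). Outside probability $O(1/n)$, for all $j$, we obtain $e_j=\widetilde O(1)$ and
$$\sup_{t\in\mathcal C}|\hat F_j(t)-F_j(t)|=\widetilde O(r),\qquad\sup_{|t-\xi|\le2\sqrt r/\gamma}|\hat F_j(t)-F_j(t)-re_j|=\widetilde O(r^{5/4}). \tag{19}$$
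The same argument gives the first bound for averages with squared weights, about their means. It follows that $\tilde\xi-\xi$, $\hat v_j-v_j$ and $\hat\sigma_j-\sigma_j$ are $\widetilde O(r)$.

Since $|F_j-F_{j-1}|=\widetilde O(r)$, moving the center of the integral defining $d_j$ from $\xi$ to $\tilde\xi$ changes $d_j$ by $\widetilde O(r^{1/2})$. Hence (19) yields
$$\hat d_j=d_j+e_j-e_{j-1}+\widetilde O(r^{1/4}). \tag{20}$$

Inverting (19) with A3(ii) gives
$$\hat Q(p+rv)=Q(p+r(v-e_0))+\widetilde O(r^{5/4}),\qquad|v|\le r^{-1/2}.$$
For other $v$, the two quantiles differ by at most 1. Let $\operatorname{Re}u=\widetilde O(1)$ and $|\operatorname{Im}u|\le B2^J=O(\log\log n)$. By (15),
$$\hat q(u)-q(u-e_0)=\widetilde O(r^{1/4})+\widetilde O(r^{-1}r^{3/2})=\widetilde O(r^{1/4}). \tag{21}$$
By Cauchy's inequalities, (21) also holds for all derivatives of order $i\le\sum_jk_j$, because $i!=n^{o(1)}$ in this range.

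Let $\hat z_j,\hat u$ be the arguments in (3) for $\hat m(iw)$, and let $z_j,u$ be those for $m(Z+iw)$. By (18) and (20), whose sum over $j$ telescopes,
$$\hat z_j=z_j+\widetilde O(r^{1/4}),\qquad\hat u-e_0=u+\widetilde O(r^{1/4}).$$
By (17) and (21), replacing $\hat q$ by $q(\cdot-e_0)$ changes $\hat m(iw)$ by $\widetilde O(r^{1/4})$. By (16) and (17), the expression (3) with $f=q$ has partial derivatives $\widetilde O(1)$ with respect to $z_1,\dots,z_J,u$ within distance 1 of the point considered. This completes the proof. ∎

**Proof of Theorem 2(b).** Condition on $\mathcal A$ and assume (14). By Lemma 4, Lemma 3 applies with $g=\hat m$. We take for $\alpha=\widetilde O(r^{1/4})$ the bound of Lemma 5. The target law $\mathcal N(m(0),1)$ does not depend on $\mathcal A$, so we may integrate the resulting inequality. By Lemma 5 and (13), the total variation distance between the law of $\xi_{p,n}^\varepsilon$ and $\mathcal N(rm(0),r^2)$ is at most
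$$B\varepsilon^2+n^{-1/12+o(1)}.$$
This is at most $\varepsilon$ for $n^{-1/13}\le\varepsilon\le\varepsilon_0$ and $n\ge n_0$. Finally, $|rm(0)-\xi|\le Br$ by Lemma 4, and $r\le2r_n(\varepsilon)/c_*$. ∎

**Proof of Corollary 3.** For the lower bounds, let $g$ be a constant in the definition of $\mathcal S$, and replace $(h-|x|)_+$ by $h$ in Lemma 2. Then $\mathbb E_0U^2\le8h^2/p_*$, and we take $h=(c_0p_*L/(256n))^{1/2}$. The rest is unchanged.

For the upper bound, use the whole sample as a single group, so that $J=0$, and put $r=(L/n)^{1/2}/(c_*\log L)$. Now $m(\zeta)=q(-\sigma_0\zeta)$ with $\sigma_0\rho\le3c_*\log L$, so (16) gives Lemma 4 for small $c_*$. The group has size $n\ge r^{-2}$ and no weights are estimated. Hence Lemma 5 and the proof of Theorem 2(b) apply. ∎
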